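# A Short Proof of the Regret Bound for Optimistic Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattimore, Crammer and Szepesvári (2014) proved a problem-dependent $O(\log^2 n)$ regret bound for an optimistic algorithm that shares a budget between jobs of unknown difficulty. We give a short proof of their theorem for the same algorithm and with the same constants. One deterministic inequality for the confidence radius yields both of the learning rates in the bound, and the regret is decomposed only once. Two of the sums in the original bound turn out to be unnecessary. The only external tool is Bernstein's inequality for martingales.

## 1 INTRODUCTION

A learner has one unit of resource to split between $K$ jobs in each of $n$ time-steps. A job that receives $M$ succeeds with probability $\min\{1,M/\nu\}$, where its difficulty $\nu$ is unknown. Lattimore, Crammer and Szepesvári (2014), henceforth LCS, introduced this problem and an optimistic algorithm for it. Their main theorem reflects two speeds of learning. A job that receives almost $\nu$ has almost deterministic outcomes and is learned quickly. Jobs that compete for the leftover budget are learned at the slower rate familiar from bandits (Auer et al., 2002).

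We reprove that theorem with three simplifications.

- **One inequality for the radius.** Dividing the quadratic equation that defines the confidence radius by the radius itself gives the only estimate of it that we need. The fast rate follows in one line. No lower bound on the width of the intervals is required, and there is no induction.
- **Wald's identity for the slow rate.** We bound the expected resources spent on a bad job directly, without a second bound on the width.
- **One decomposition.** Every job is compared with a single threshold, the reciprocal difficulty of the easiest job that the optimal allocation cannot fund completely. LCS analyse the selection of the fully allocated jobs and of the overflow job separately.

Several ingredients are retained from LCS: the variance calculation and peeling in Theorem 3, the bounds on the weights in Lemma 6(1), and the observation that optimism leaves enough budget for the overflow job. Combining optional stopping with a bound on the overshoot is classical (Wald, 1944; Lorden, 1970).

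We know of no other proof of the theorem, since later work concerns different algorithms. Lattimore et al. (2015) treat several types of resource. Dagan and Crammer (2018) obtain the optimal order $\log n$ with a more elaborate algorithm. Like them, we treat the first $\ell+1$ jobs served as one group and measure exploration by resources spent. Lumbreras and Tomamichel (2024) study linear bandits with vanishing noise. They meet a growth inequality similar to (6) below and solve it through a differential inequality.

## 2 PRELIMINARIES

The difficulties are $0<\nu_1<\dots<\nu_K\le\infty$. Write $\theta_k=1/\nu_k$, $\Delta_{j,k}=\theta_j-\theta_k$ and $[z]_+=\max\{z,0\}$. Let $\mathcal F_{t-1}$ be the history before time-step $t$. The allocations $M_{k,t}\ge0$ are $\mathcal F_{t-1}$-measurable and satisfy $\sum_kM_{k,t}\le1$. Given $\mathcal F_{t-1}$, the outcome $X_{k,t}$ is Bernoulli with mean $\min\{1,\theta_kM_{k,t}\}$.

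Let $\ell$ be the largest $i\in\{0,\dots,K\}$ with $\nu_1+\dots+\nu_i\le1$. If $\ell<K$, put
$$S^*=1-\sum_{k=1}^{\ell}\nu_k,\qquad \lambda=\theta_{\ell+1},$$
and otherwise put $S^*=\lambda=0$. In both cases $\lambda S^*<1$. The best allocation funds jobs $1,\dots,\ell$ completely and gives $S^*$ to the next job, so the regret is
$$R_n=\mathbb E\sum_{t=1}^nr_t,\qquad r_t=\ell+\lambda S^*-\sum_{k=1}^K\min\{1,\theta_kM_{k,t}\}\le K .$$

## 3 OVERVIEW OF ALGORITHM

The algorithm of LCS is given bounds $0<\underline\nu_{k,0}\le\nu_k$. We write it in terms of a confidence interval $[b_{k,t},a_{k,t}]$ for $\theta_k$. In their notation, $a_{k,t}=1/\underline\nu_{k,t}$ and $b_{k,t}=1/\bar\nu_{k,t}$. Let $\delta=(nK)^{-2}$ and
$$L=L(\rho,V)=\log\frac{6(\rho+1)^2(V+1)^2}{\delta},$$
$$f(\rho,V)=\frac{(\rho+1)L}{3}+\sqrt{2(V+1)L+\frac{(\rho+1)^2L^2}{9}}.$$
We use only that $f$ is positive, increases in both arguments, and solves
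$$f^2=\tfrac23(\rho+1)Lf+2(V+1)L.\tag{1}$$

**Algorithm 1 (LCS).** Start from $a_{k,0}=1/\underline\nu_{k,0}$ and $b_{k,0}=0$. For $t=1,\dots,n$:

1. Serve the jobs in decreasing order of $a_{k,t-1}$. Job $k$ receives $M_{k,t}$, the smaller of $1/a_{k,t-1}$ and the remaining budget.
2. Observe the outcomes. For each job, with the index $k$ suppressed, compute
$$w_t=\frac1{1-b_{t-1}M_t},\qquad W_t=\sum_{s\le t}w_sM_s,\qquad Z_t=\sum_{s\le t}w_sX_s,$$
$$\rho_t=\max_{s\le t}w_s,\qquad V_t=a_{t-1}W_t,\qquad f_t=f(\rho_t,V_t).$$
3. For each job, update
$$a_t=\min\Big\{a_{t-1},\frac{Z_t+f_t}{W_t}\Big\},\qquad b_t=\max\Big\{b_{t-1},\frac{Z_t-f_t}{W_t}\Big\}.$$

An interval stays unchanged while $W_t=0$, and we set $W_0=Z_0=f_0=0$. A job is *fully allocated* at time $t$ if $M_t=1/a_{t-1}$.

## 4 UPPER BOUNDS ON THE REGRET

The constants are those of LCS:
$$\eta_k=\frac{\min\{1,\nu_k\}}{\underline\nu_{k,0}},\qquad \tilde\delta_k=\frac{\delta}{48\eta_k^4n^6},\qquad \Lambda_k=\Big[\log\frac2{\tilde\delta_k}\Big]_+,$$
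$$c_{k,1}=27\Lambda_k,\qquad c_{k,2}=6\Lambda_k,\qquad u_{j,k}=\frac{c_{k,1}}{\underline\nu_{k,0}\Delta_{j,k}}.$$

**Theorem 1.** *The regret of Algorithm 1 satisfies*
$$R_n\le1+\sum_{k=1}^{\min\{\ell+1,K\}}c_{k,1}\eta_k(1+\log n)+\sum_{k=\ell+2}^K\left(\frac{c_{k,2}}{\underline\nu_{k,0}\Delta_{\ell+1,k}}+c_{k,1}\eta_k[1+\log u_{\ell+1,k}]_+\right).$$

This implies the main theorem of LCS (their Theorem 2), whose bound is the right-hand side above plus
$$\mathbb 1\{\ell<K\}\left(\sum_{k=1}^{\ell}c_{k,1}\eta_k(1+\log n)+\sum_{k=\ell+1}^Kc_{k,1}\eta_k[1+\log u_{\ell,k}]_+\right).$$
The last sum is to be omitted when $\ell=0$, since $u_{0,k}$ is undefined.

**Remark 2.** The positive parts are not printed in LCS, but their statement needs them. The factor $1+\log u$ stands for a bound on $\sum_{1\le i\le u}1/i$, which is never negative. Without truncation, take $K=2$, $\underline\nu_{k,0}=\nu_k$, $\nu_2=1$ and $\nu_1\to0$. Then $u_{1,2}\to0$ and the printed bound tends to $-\infty$. The truncation of $\Lambda_k$ matters only when the printed constants are negative, which requires $\underline\nu_{k,0}>n^2$.

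Section 5 analyses a single job, and Section 6 adds up the contributions of all jobs.

## 5 ESTIMATION

Let $\tau$ be the first $t\ge1$ at which $|Z_{k,t}-\theta_kW_{k,t}|\ge f_{k,t}$ for some $k$, and let $\tau=n$ if there is no such $t\le n$. After time $\tau$ we use nothing about the algorithm except $r_t\le K$.

Fix a job and drop its index. Let $m=\min\{1,\nu\}$, so that $\eta=ma_0$, and let $\varepsilon_t=a_t-b_t$. For $0\le t<\tau$ the update rule gives
$$0\le b_t\le\theta\le a_t\le a_0,\qquad \varepsilon_t>0,\tag{2}$$
$$a_tW_t\le Z_t+f_t,\qquad \varepsilon_tW_t\le2f_t.\tag{3}$$
Hence for $1\le t\le\tau$ we have $M_t\le m$ and $1\le w_t<\infty$, and $X_t$ has conditional mean $\theta M_t$. We first show that stopping early is unlikely.

**Theorem 3.** $\mathbb P\{\tau<n\}\le K\delta/2$.

*Proof.* The variables $Y_t=w_t(X_t-\theta M_t)\mathbb 1\{t\le\tau\}$ are conditionally centred and sum to $Z_\tau-\theta W_\tau$. For $t\le\tau$ we have $|Y_t|\le w_t$ and, because $b_{t-1}\le\theta$,
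$$\mathbb E[Y_t^2\mid\mathcal F_{t-1}]=\theta w_tM_t\,\frac{1-\theta M_t}{1-b_{t-1}M_t}\le\theta w_tM_t .$$
So the conditional variances sum to at most $\theta W_\tau\le V_\tau$.

Fix integers $i\ge1$ and $j\ge0$, and apply Theorem 7 in the appendix to $Y_t\mathbb 1\{w_t\le i+1\}$. This truncation has no effect when $\lfloor\rho_\tau\rfloor=i$. Therefore
$$\begin{aligned}
&\mathbb P\big\{|Z_\tau-\theta W_\tau|\ge f_\tau,\ \lfloor\rho_\tau\rfloor=i,\ \lfloor V_\tau\rfloor=j\big\}\\
&\qquad\overset{(a)}\le2\exp\left(-\frac{f(i,j)^2}{2(j+1)+\frac23(i+1)f(i,j)}\right)\overset{(b)}=\frac{\delta}{3(i+1)^2(j+1)^2},
\end{aligned}$$
where (a) uses that $f_\tau\ge f(i,j)$ on this event, and (b) is (1). The sum over $i$ and $j$ is $\frac\delta3\big(\frac{\pi^2}6-1\big)\frac{\pi^2}6<\frac\delta2$. A union bound over the jobs finishes the proof. ∎

The next two results give the fast and the slow rate.

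**Theorem 4.** *If the $i$th full allocation of the job occurs at time $t\le\tau$, then $\varepsilon_{t-1}\le c_1a_0/i$.*

**Theorem 5.** *If $\Delta=\lambda-\theta>0$ and $\lambda\ge1/(2n)$, then*
$$\mathbb E\sum_{t\le\tau}M_t\mathbb 1\{a_{t-1}\ge\lambda\}\le\frac{c_2a_0}{\Delta^2}.$$

Both follow from one lemma about $x_t=a_0/\varepsilon_t$, the factor by which the interval has shrunk. For $t<\tau$ this sequence is non-decreasing, and $x_0=1$.

**Lemma 6.** *Let $0\le t<\tau$.*

1. *$w_{t+1}\le x_t$ and $a_0w_{t+1}M_{t+1}\le x_t$. The latter is an equality if the job is fully allocated at time $t+1$.*
2. *If $x_t\le\eta n$, then $f_t+x_t\le c_2x_t$.*

*Proof.* Both $w_{t+1}$ and $w_{t+1}M_{t+1}$ are non-decreasing in $M_{t+1}\in[0,1/a_t]$. At the right endpoint they equal $a_t/\varepsilon_t$ and $1/\varepsilon_t$. This proves the first claim.

For the second, $\eta n\ge x_t\ge1$ implies $\Lambda=\log(96\eta^4n^6/\delta)\ge\log96>4$, which settles $t=0$. For $t\ge1$, the first claim and (3) give
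$$\rho_t\le x_t,\qquad V_t\le a_0W_t\le\min\{nx_t,\ 2f_tx_t\}.\tag{4}$$
Thus $(\rho_t+1)(V_t+1)\le4nx_t^2\le4\eta^2n^3$, and so $L=L(\rho_t,V_t)\le\Lambda$. Dividing (1) by $f_t$, and then using (4) and $f_t\ge\frac43L$, we get
$$f_t=\frac23(\rho_t+1)L+\frac{2LV_t}{f_t}+\frac{2L}{f_t}\le\frac43\Lambda x_t+4\Lambda x_t+\frac32.\tag{5}$$
Hence $f_t+x_t\le\big(\frac{16}3\Lambda+\frac52\big)x_t\le6\Lambda x_t$. ∎

*Proof of Theorem 4.* A full allocation lies between $1/a_0$ and $m$, so $\eta\ge1$ and $c_1\ge1$. Let $t_1<t_2<\cdots$ be the times of the full allocations up to $\tau$, and put $y_i=x_{t_i-1}$. Let $\gamma=\min_iy_i/i$, attained at $i=j$. We must show that $\gamma\ge1/c_1$.

If $y_j>\eta n$, then $\gamma>1$ because $j\le n$. Otherwise
$$\frac{\gamma j^2}2\le\sum_{i\le j}y_i\overset{(a)}\le a_0W_{t_j-1}+y_j\overset{(b)}\le(2f_{t_j-1}+1)y_j\overset{(c)}\le2c_2y_j^2=2c_2\gamma^2j^2,\tag{6}$$
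where (a) uses the equality in Lemma 6(1), (b) uses (3), and (c) uses Lemma 6(2). So $\gamma\ge1/(4c_2)\ge1/c_1$. ∎

*Proof of Theorem 5.* We may assume $a_0\ge\lambda$, since otherwise the sum is zero. Then $\Delta\le a_0$. Also $\eta\ge\min\{a_0,1\}\ge1/(2n)$, so $c_2\ge6\log6\ge1$. If $a_0/\Delta>\eta n$, the sum is at most $nm=\eta n/a_0<1/\Delta\le c_2a_0/\Delta^2$.

Suppose then that $a_0/\Delta\le\eta n$. Since $a_t$ is non-increasing, the times $t\le\tau$ with $a_{t-1}\ge\lambda$ are $1,\dots,N$ for some $N\ge1$, and $\{t\le N\}\in\mathcal F_{t-1}$. By (2) we have $\varepsilon_{N-1}\ge\Delta$, so $x_{N-1}\le a_0/\Delta\le\eta n$. Therefore
$$\lambda W_N\le a_{N-1}W_{N-1}+a_0w_NM_N\overset{(a)}\le Z_{N-1}+f_{N-1}+x_{N-1}\overset{(b)}\le Z_N+\frac{c_2a_0}\Delta,$$
where (a) uses (3) and Lemma 6(1), and (b) uses Lemma 6(2).

The variables $w_t(X_t-\theta M_t)\mathbb 1\{t\le N\}$ are bounded by $a_0/\Delta$ and have mean zero. Summing them gives Wald's identity $\mathbb EZ_N=\theta\,\mathbb EW_N$. Taking expectations in the display now yields $\Delta\,\mathbb EW_N\le c_2a_0/\Delta$. The result follows because $\sum_{t\le N}M_t\le W_N$. ∎

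## 6 PROOF OF THEOREM 1

By Theorem 3, the time-steps after $\tau$ contribute at most $nK\cdot K\delta/2\le1/2$ to $R_n$.

Fix $t\le\tau$. Since $a_{k,t-1}\ge\theta_k$ for every $k$, the $i$th largest of the $a_{k,t-1}$ is at least $\theta_i$. Hence the first $\ell$ jobs served are fully allocated and leave at least $S^*$. Moreover, each of the first $\min\{\ell+1,K\}$ jobs served has $a_{k,t-1}\ge\lambda$.

Compare the expected reward of each of the first $\ell$ jobs with $1$. The shortfall is $1-\theta_kM_{k,t}$. If $\ell<K$, compare the expected reward of the next job $k$ with $\lambda S^*<1$. If that job is fully allocated, its shortfall is again at most $1-\theta_kM_{k,t}$. If not, it receives the whole remainder $M_{k,t}\ge S^*$, and its shortfall is at most $(\lambda-\theta_k)M_{k,t}$. Adding non-negative terms for the other jobs gives
$$r_t\le\sum_{k:\ a_{k,t-1}\ge\lambda}\Big((1-\theta_kM_{k,t})\,\mathbb 1\{M_{k,t}=1/a_{k,t-1}\}+[\lambda-\theta_k]_+M_{k,t}\Big).\tag{7}$$
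We sum each of the two terms over $t\le\tau$.

**The first term.** If the $i$th full allocation of job $k$ occurs at time $t$, then (2) and Theorem 4 give
$$1-\theta_kM_{k,t}=M_{k,t}(a_{k,t-1}-\theta_k)\le\min\{1,\nu_k\}\,\varepsilon_{k,t-1}\le\frac{c_{k,1}\eta_k}i.$$
We always have $i\le n$. For $k\ge\ell+2$, the condition $a_{k,t-1}\ge\lambda$ forces $\varepsilon_{k,t-1}\ge\Delta_{\ell+1,k}$, so Theorem 4 also gives $i\le u_{\ell+1,k}$. Summing the harmonic series, job $k$ contributes at most $c_{k,1}\eta_k(1+\log n)$ if $k\le\ell+1$, and at most $c_{k,1}\eta_k[1+\log u_{\ell+1,k}]_+$ otherwise.

**The second term.** If $\lambda<1/(2n)$, its total over all jobs and times is at most $n\lambda<1/2$. Otherwise, note that it vanishes for $k\le\ell+1$. For $k\ge\ell+2$, Theorem 5 bounds the expected contribution of job $k$ by
$$\Delta_{\ell+1,k}\cdot\frac{c_{k,2}\,a_{k,0}}{\Delta_{\ell+1,k}^2}=\frac{c_{k,2}}{\underline\nu_{k,0}\Delta_{\ell+1,k}}.$$

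Adding these contributions proves Theorem 1. ∎

## 7 CONCLUSIONS

Both learning rates come from one fact: until the interval is too narrow to matter, the radius $f_t$ is at most $c_2$ times the factor by which the interval has shrunk.

This route also avoids two steps of the original proof that need repair. Lemma 6(3) of LCS bounds the width from below using the radii of the individual intervals, but an intersection of intervals can be much shorter than each of them. Their Theorem 5 deduces the constant $6$ in $c_2$ from an estimate in which one term already has the constant $8$. Here no lower bound on the width is used, and Wald's identity shows that the constant $6$ is valid in the regret bound.

## A TECHNICAL INEQUALITIES

We used the following standard form of Bernstein's inequality for martingales, on which LCS also rely.

**Theorem 7** (Freedman, 1975; McDiarmid, 1998, Theorem 3.15). *Let $Y_1,\dots,Y_n$ be martingale differences with respect to $(\mathcal F_t)$, with $|Y_t|\le r$ for a constant $r$. For all $z,v>0$,*
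$$\mathbb P\left\{\Big|\sum_{t=1}^nY_t\Big|\ge z,\ \ \sum_{t=1}^n\mathbb E[Y_t^2\mid\mathcal F_{t-1}]\le v\right\}\le2\exp\left(-\frac{z^2}{2v+2rz/3}\right).$$

## B TABLE OF NOTATION

| Symbol | Meaning |
|---|---|
| $\theta$, $m$ | $1/\nu$ and $\min\{1,\nu\}$ |
| $\ell$, $S^*$ | number of completely funded jobs and overflow in the best allocation |
| $\lambda$ | $\theta_{\ell+1}$, or $0$ if $\ell=K$ |
| $[b_t,a_t]$ | confidence interval for $\theta$ |
| $\varepsilon_t$, $x_t$ | its width, and the ratio $a_0/\varepsilon_t$ |
| $W_t$, $Z_t$ | weighted totals of resources and of successes |
| $\rho_t$, $V_t$, $f_t$ | largest weight, variance bound and radius |
| $\tau$ | first time a deviation reaches its radius, capped at $n$ |
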